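# The Weakest Link in Cooperative Multi-player Bandit Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $N$ cooperating players who learn each other's bandit rewards by relaying them, unchanged, over a network. Each player can broadcast one reward per turn. The weakest link of a protocol is the smallest fraction of one player's rewards that reaches another player. We ask which property of the network determines the best possible weakest link. For every communication graph that follows an ergodic Markov chain with connected union, we show that it lies between $\Omega(h/\log\log N)$ and $h$, where $h$ is an explicit cut ratio. Our protocol is designed offline from the stationary distribution of the graph, and needs a large enough memory. Each player uses only the clock, its current set of neighbors and the messages it holds. The factor $\log\log N$ is necessary even for constant graphs, and we determine the worst case over $\kappa$-connected graphs, up to constants, for all $N$ and $\kappa$. As a consequence, erasure coding at the sources alone raises the worst-case throughput of store-and-forward broadcast on constant $\kappa$-connected graphs from the known $\Theta(\kappa/\log N)$ to $\Omega(\kappa/\log\log N)$. The main tool is a rounding theorem for broadcast in directed hypergraphs.

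## 1 Introduction

In cooperative multi-player bandit optimization, each reward depends on the actions of all players, and the team wants to maximize the sum of the rewards. Bistritz and Bambos [1] showed that this is possible, for a concave sum, even if most rewards never reach most players. Their players relay a few reward values per turn. Player $n$ receives a fraction $\pi_m^n$ of the rewards of player $m$, and compensates by weighting them by an estimate of $1/\pi_m^n$.

This weighting removes the bias but multiplies the second moment of the corresponding gradient term by $1/\pi_m^n$. For this reason, [1] singles out the *weakest link* $\min_{n,m}\pi_m^n$ as the quantity that a protocol designer should maximize. It does not discuss how large the weakest link can be. The choice of protocol matters: on a path, relaying a uniformly random reward gives at most $1/(N-1)!$, whereas $1/N$ is achievable.

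The cuts of the network give an obvious upper bound. Meeting all the cut bounds at once resembles the problem of broadcasting every message to everyone, where forwarding loses a factor of $\log N$ in the worst case [3]. However, bandit learning has a freedom that broadcasting lacks. Two players do not need to receive the *same* rewards of a third player. Each of them only needs enough samples.

In this paper, we determine what this freedom is worth. It reduces the worst-case loss from $\log N$ to $\log\log N$, and no further. The $\log\log N$ guarantee holds in the full Markov model of [1], in which the graph may be disconnected at every turn. This case is harder than that of a constant graph, because a time-varying undirected graph can behave like a directed network.

### 1.1 Previous Work

The algorithm of [1] converges under any protocol that gives every known reward a positive chance to be relayed, provided that the memory is large enough. Tang, Ren and Li [2] obtained convergence rates for a related algorithm in which players exchange tables with an entry for every player. We study the regime where the bandwidth does not allow this.

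The closest result is due to Censor-Hillel, Ghaffari and Kuhn [3]. By packing connected dominating sets, they showed that store-and-forward broadcast on a constant $\kappa$-connected graph achieves throughput $\Omega(\kappa/\log N)$. They also showed that this is tight in the worst case, up to an additive constant, whereas coding at the relays achieves $\Theta(\kappa)$. Their result gives a weakest link of $\Omega(\kappa/(N\log N))$, which is the best earlier bound that we know. Haeupler and Kuhn [4] proved lower bounds for partial dissemination and for source coding when an adaptive adversary chooses the graphs. Broadcast has also been studied over time-varying point-to-point links [5] and over random graphs [6].

Our rounding theorem concerns a special case of the cut relaxation for quasi-bipartite directed Steiner trees. Reaching all terminals in that problem costs a factor of $\Theta(\log N)$ [7]. For the undirected budgeted node-weighted Steiner tree problem, an $O(\log N)$ approximation is given in [8], and $\Omega(\log\log N)$ hardness in [9]. Our worst-case example follows the idea of [9] that the losses of maximum coverage compound under recursion. We also borrow the growth of regions around source components from [7, 10, 11], and the passage from costs to distributions from [12].

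| Goal | Constant graph | Markov graph |
|---|---|---|
| Everyone receives the same messages | $\Theta(\log N)$ [3] | $\Omega(\log N)$ [3] |
| Everyone receives enough messages | $\boldsymbol{\Theta(\log\log N)}$ | $\boldsymbol{\Theta(\log\log N)}$ |

Table 1: Worst-case loss of forwarding relative to the cut bound. The second row is proved here.

## 2 Problem Formulation

Let $V=\{1,\dots,N\}$, with $N\ge2$, be the set of players. Player $m$ earns the reward $u_m(t)$ at turn $t$. The game that generates the rewards plays no role below.

**Definition 1.** The communication graph $G(t)$ is an ergodic Markov chain on a set of undirected graphs on $V$ whose union is connected. Its stationary distribution is $\mu$. We write $\Gamma_G(v)$ for the neighbors of $v$ in $G$, excluding $v$. For $S\subseteq V$, we write $\partial_GS$ for the players outside $S$ that have a neighbor in $S$.

**Definition 2.** A *forwarding protocol* has a bandwidth $b\ge1$ and a finite memory $M$, both integers. At turn $t$, each player broadcasts to its neighbors at most $b$ triplets $(u_m(t-\tau),m,\tau)$ with $\tau\le M$. It may send only its own rewards and rewards that it received in earlier turns. Let
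$$\pi_m^n=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb P\big(n\text{ holds }u_m(t)\text{ by the end of turn }t+M\big).$$
The *weakest link* is $\min_{n\ne m}\pi_m^n$. We denote by $\pi^*$ its supremum over all $M$ and all protocols with bandwidth $b$.

The rule that selects the triplets is arbitrary. In particular, our upper bounds on $\pi^*$ apply to randomized and centralized protocols, even if they know the future graphs.

**Definition 3.** The *cut ratio* of the graph process is
$$h=\min_{\emptyset\ne S\subsetneq V}\frac{\mathbb E_{G\sim\mu}|\partial_GS|}{N-|S|}\in(0,1].\tag{1}$$

It compares the number of players that can speak to $S$ with the number of players that $S$ needs to hear about.

**Example 1. Constant graph.** Suppose that $G$ is $\kappa$-connected, meaning that $N>\kappa$ and that deleting fewer than $\kappa$ vertices leaves it connected. For every $S$, either $\partial_GS=V\setminus S$ or $|\partial_GS|\ge\kappa$. Hence $h\ge\kappa/N$.

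**Example 2. Uniform relaying on a path.** Let each player broadcast one uniformly random reward among those it holds of age at most $M$, as suggested in [1]. After turn $M$, a player holds $M+1$ rewards of its own, so it sends any given reward with probability at most $1/(M+1)$. To cross the path, a reward must advance $N-1$ times in $M+1$ turns. For every $M$, this has probability at most $\binom{M+1}{N-1}(M+1)^{-(N-1)}\le1/(N-1)!$.

**Example 3. Time variation creates direction.** Take players $a,z$ and $s\ge2$ helpers, with $b=1$. Independently at each turn, the graph is the star joining $z$ to the helpers with probability $1/s$, and otherwise the star joining $a$ to the helpers. Then $a$ can pass about $1-1/s$ messages per turn to $z$, by spreading them among the helpers. In the opposite direction, only $1/s$ messages per turn can pass.

## 3 Forwarding Protocol

The protocol is given in Algorithm 1. It has three ingredients: a hypergraph of broadcast opportunities, a random choice of relays for each source, and a schedule.

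### 3.1 Broadcast Opportunities

A *hyperarc* $e$ has a vertex $\mathrm{tail}(e)$ and a nonempty set of heads $H(e)\subseteq V\setminus\{\mathrm{tail}(e)\}$. It *enters* $S$ if its tail is outside $S$ and at least one of its heads is in $S$. We write $\delta(S)$ for the hyperarcs that enter $S$, and $x(F)=\sum_{e\in F}x_e$. Paths and distances in a set of hyperarcs refer to the arcs from each tail to each of its heads.

For every player $v$ and nonempty set $H$, we create a hyperarc $e=(v,H)$ whenever its capacity
$$\mu_e=\mu\{G:\Gamma_G(v)=H\}$$
is positive. Then
$$\sum_{e\in\delta(S)}\mu_e=\mathbb E|\partial_GS|\ge h\,(N-|S|).\tag{2}$$

### 3.2 Choosing the Relays

The designer chooses, for each source $m$, a random set $F^m$ of hyperarcs. We call this family an *$(\varepsilon,B)$-design* if

- for all $m,n$, player $n$ is reachable from $m$ in $F^m$ with probability at least $1-\varepsilon$, and
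- $\sum_m\mathbb P(e\in F^m)\le B\mu_e$ for every hyperarc $e$.

Different realizations of $F^m$ may miss different players. Most of our analysis is devoted to finding a design with a small load $B$.

### 3.3 Scheduling

Time is divided into frames of $P$ turns. A fixed table labels some of the positions in a frame with sets of hyperarcs. A reward travels along its label, one hop per frame. The clock and the triplet determine when the reward was earned, and therefore its label, so no extra header is needed.

---

**Algorithm 1** Forwarding in Frames

**Initialization:** Fix an $(\varepsilon,B)$-design, a rate $0<\lambda<\min\{1,b/B\}$ and a frame length $P$. Let $M=(N+1)P$. For each source $m$ and each set $F$, give the label $F$ to $\lfloor\lambda P\,\mathbb P(F^m=F)\rfloor$ of the $P$ positions of $m$, using each position at most once.

A reward of $m$ earned in frame $k$ at a position labeled $F$ is *due* on $e\in F$ in frame $k+1+\mathrm{dist}_F(m,\mathrm{tail}(e))$, if this distance is finite.

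**At each turn $t$, each player $v$:**

1. Observes $H=\Gamma_{G(t)}(v)$.
2. Lists the rewards it holds that are due on $(v,H)$ in the current frame and have not yet been sent on $(v,H)$.
3. Broadcasts the first $b$ of them in a fixed order, or all of them if there are fewer.

---

## 4 Analysis of the Weakest Link

We state the results and explain the proof here. The supporting lemmas are in the appendix.

**Theorem 1 (Main Theorem).** *There is an absolute constant $C$ such that for every graph process in Definition 1, every bandwidth $b$ and every $0<\varepsilon\le\frac12$,*
$$(1-\varepsilon)\min\left\{1,\ \frac{bh}{C\ln\big(\ln(2N)/\varepsilon\big)}\right\}\ \le\ \pi^*\ \le\ \min\{1,bh\}.\tag{3}$$
*Algorithm 1, with a design that depends only on $\mu$ and $\varepsilon$, comes arbitrarily close to the lower bound for suitable $\lambda$ and large enough $P$.*

For constant graphs, we determine the worst case for all values of the parameters.

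**Theorem 2.** *Let $b=1$, $1\le\kappa<N$, and $\ell=\min\{\kappa,\ln\ln(16N/\kappa)\}$. The minimum of $\pi^*$ over all constant $\kappa$-connected graphs on $N$ vertices is $\Theta\big(\kappa/(N\ell)\big)$, with absolute implied constants.*

Taking $\kappa=\lfloor\sqrt N\rfloor$ and using Example 1 gives graphs with $\pi^*=O(h/\log\log N)$. Hence the dependence on $N$ in (3) cannot be improved for $b=1$ and constant $\varepsilon$.

Partial reception also yields complete delivery if the sources may encode their data.

**Corollary 1.** *On every constant $\kappa$-connected graph with $b=1$, there is a deterministic periodic schedule with the following property. Each player encodes only its own data, over a sufficiently large finite field, and forwards all other packets unchanged. All data reaches all players, at a total rate of $\Omega(\kappa/\ell)$ symbols per turn, shared equally among the sources.*

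So the worst-case $\log N$ advantage of network coding over forwarding found in [3] shrinks to $O(\log\log N)$ once the sources may code.

All three results rest on the following theorem. Its bound depends on the total mass of the fractional solution and not on the number of vertices.

**Theorem 3 (Rounding).** *Consider a finite set of hyperarcs on $V$ and a root $r\in V$. Let $x\ge0$ have total mass at most $X$, where $X\ge2$, and suppose that*
$$x(\delta(S))\ge1\qquad\text{for all }\emptyset\ne S\subseteq V\setminus\{r\}.\tag{4}$$
*For every $0<\varepsilon\le\frac12$, there is a random set $F$ of hyperarcs such that each vertex is reachable from $r$ in $F$ with probability at least $1-\varepsilon$, and*
$$\mathbb P(e\in F)\le A(X,\varepsilon)\,x_e\quad\text{for all }e,\qquad A(X,\varepsilon)=O\big(\ln(\ln(2X)/\varepsilon)\big).$$

By duality, it suffices to find a cheap $F$ for any given hyperarc costs. We divide the costs into $J=O(\log X)$ geometric classes. We then sample each hyperarc at rate $\alpha x_e$, where $\alpha=O(\log(J/\varepsilon))$. The sample alone need not connect much to the root. We therefore place a token at the tail of each sampled hyperarc and grow balls backwards from the tokens, one cost scale at a time. This is described in Section 8.

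A token is abandoned if too much of the mass entering its region is expensive and unsampled. The region depends on the sample, and there are too many possible regions for a union bound. We show that an abandoned region would have been exactly the same had no expensive hyperarc been sampled anywhere. This restores independence, so a given vertex is lost with probability at most $\exp(-\alpha/2)$ per scale. The union bound is then over scales only, which is the source of the double logarithm. This is Lemma 2 in Section 9.

The remaining difficulty is the cost. Paying for each scale separately would lose a factor of $J$. In a directed network, the same hyperarc can be charged at many scales through different heads. We show that repeated charges are confined to short intervals of radii, which earlier tokens can pay for. This is Lemma 3 in Section 10.

Finally, Section 11 converts the cut ratio into one fractional solution per source, and analyzes Algorithm 1.

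## 5 Worst-Case Example

We prove the upper bound in Theorem 2. If $\ell<4$, join a clique of size $\kappa$ completely to $N-\kappa$ pairwise nonadjacent vertices. This graph is $\kappa$-connected. One of the latter vertices hears at most $\kappa$ messages per turn, so $\pi^*\le\kappa/(N-1)$, which suffices.

Now suppose that $\ell\ge4$. Put
$$k=\lfloor\ell/2\rfloor\ge2,\qquad q=\lceil\kappa/k\rceil,\qquad L=k2^k,$$
so that $\kappa\le kq\le2\kappa$. A *block* is a clique divided into $2k$ groups of $q$ players each. We arrange blocks in a tree of depth $L$. Each non-leaf block has one child for every choice of $k$ of its groups, and that child is joined completely to the $kq$ players in those groups.

The tree has at most $2\cdot4^{kL}$ blocks and at most $8\kappa\,4^{kL}$ players. This is at most $N/2$, since for $k\ge2$,
$$256\cdot4^{kL}\le\exp(\exp(2k))\le16N/\kappa.$$
The other players form a clique $R$ with $|R|\ge N/2$, and $kq$ of them are joined completely to the root block. After deleting fewer than $\kappa$ players, each clique is nonempty and is still adjacent to its parent. Hence the graph is $\kappa$-connected.

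Fix any run of any protocol. Consider the rewards earned in $R$ during the first $T$ turns. They can be sent only during the first $T'=T+M$ turns. Let $I(Q)$ be the set of these rewards that are ever held by a player in block $Q$. For the root block, $|I(Q)|\le kqT'$.

A reward can enter the subtree of a child of $Q$ only if it is broadcast from one of the $k$ groups joined to that child. The players of $Q$ make at most $2kqT'$ broadcasts. So at most $4qT'$ rewards are broadcast from more than $k/2$ groups. Any other reward in $I(Q)$ is broadcast from $g\le k/2$ groups, and it misses a uniformly random child with probability at least
$$\prod_{i=0}^{g-1}\frac{k-i}{2k-i}\ge3^{-k/2}\ge2^{-k}.$$
The average of $|I(Q')|$ over the children $Q'$ of $Q$ is therefore at most
$$(1-2^{-k})\,|I(Q)|+2^{-k}\cdot4qT'.$$
After $L$ iterations, the average of $|I(Q)|$ over the leaf blocks is at most
$$\exp(-k)\,kqT'+4qT'\le5qT'.$$

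This holds in every run. Taking expectations and letting $T\to\infty$, the average of $\sum_{m\in R}\pi_m^n$ over the players $n$ in leaf blocks is at most $5q$. Since $k\ge\ell/3$,
$$\pi^*\le\frac{10q}{N}\le\frac{20\kappa}{kN}\le\frac{60\kappa}{\ell N}.\qquad\blacksquare$$

## 6 Conclusions

The best weakest link of a Markov communication graph is determined by its cut ratio, up to a factor of $O(\log\log N)$. This factor is unavoidable, even on constant graphs. A bandit learner, which needs enough samples but not particular ones, is thus easier to serve than the receiver of an ordinary broadcast.

Our results concern the communication layer. Algorithm 1 is periodic in time, so the convergence theorem of [1] does not apply to it verbatim, and we do not claim a new regret bound. We have also not optimized the memory, which depends on the design and on the mixing of the graph process. It remains open whether the same guarantee is achievable when $\mu$ is unknown, or when players must speak before they see their current neighbors.

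## 7 Broader Impact

This is a theoretical study. Maximizing the weakest link helps poorly connected players to be represented in the decisions of the team. Forwarding raw rewards also reveals them to the relays, which may matter when rewards are private.

# Appendix

## 8 The Rounding Procedure

In Sections 8–10 we work in the setting of Theorem 3, with arbitrary fixed costs $c_e>0$. Define
$$\omega=\sum_ec_ex_e,\qquad J=\lceil\log_{4/3}X\rceil,\qquad\alpha=2\ln\frac{(J+1)^2}{\varepsilon},\qquad\rho_j=\Big(\frac43\Big)^j\frac{\omega}{X}.$$
Note that $J\ge3$, $\alpha\ge6$ and $\rho_J\ge\omega$.

The *class* of $e$ is the least $j\in\{0,\dots,J-1\}$ with $c_e\le\rho_j$, or $J$ if there is none. A vertex set is *$j$-heavy* if the hyperarcs of class greater than $j$ that have a head in it have total $x$-mass greater than $\frac12$. Every superset of a $j$-heavy set is $j$-heavy. For a vertex $u$, let
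$$\mathrm{vol}(u)=\sum_{e:\,\mathrm{tail}(e)=u}c_ex_e,$$
and extend this additively to sets. Thus $\mathrm{vol}(V)=\omega$.

Algorithm 2 builds increasing digraphs $D_0\subseteq\dots\subseteq D_{J+1}$ of *free* arcs. Let $K_j(v)$ be the set of vertices from which $v$ is reachable in $D_j$, including $v$. Let $d_j(u,v)$ be the distance from $u$ to $v$ when the arcs of $D_j$ have length zero and each hyperarc $e$ provides arcs of length $c_e$. Thus $d_j(u,v)=0$ if and only if $u\in K_j(v)$. The word *component* always means strongly connected component.

---

**Algorithm 2** Rounding for Given Costs

**Initialization:** Put each hyperarc $e$ into a set $W$ independently with probability $1-\exp(-\alpha x_e)$. For each $j\in\{0,\dots,J\}$ and $u\in V$, toss an independent coin that succeeds with probability $1-\exp(-3\,\mathrm{vol}(u)/\rho_j)$. Let $D_0$ consist of the arcs of $W$. Set $\mathcal S_{-1}=\emptyset$ and
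$$Z_j=\{r\}\cup\{\mathrm{tail}(e):e\in W\text{ has class at least }j\}.$$

**For each phase $j=0,\dots,J$:**

1. **Tokens.** Call $u$ an *orphan* in phase $j$ if $K_j(u)$ is disjoint from $Z_j\cup\mathcal S_{j-1}$. The token set $\mathcal T_j\subseteq V$ consists of $\mathcal S_{j-1}$, the tails of the class-$j$ hyperarcs in $W$, and the orphans whose phase-$j$ coin succeeds.
2. **Shortcuts.** For each $\theta\in\mathcal T_j$ and each $u$ with $d_j(u,\theta)\le5\rho_j$, add the *shortcut* $u\to\theta$. Let $D_{j+1}$ be $D_j$ together with all these shortcuts.
3. **Survivors.** Put $\theta\in\mathcal T_j$ into $\mathcal S_j$ if both conditions hold:
   - (a) $K_{j+1}(\theta)$ is disjoint from $Z_{j+1}$ and is not $j$-heavy.
   - (b) All tokens of $\mathcal T_j$ in $K_{j+1}(\theta)$ lie in the component of $\theta$ in $D_{j+1}$, and $\theta$ has the smallest index among them.

---

Since $Z_j\cup\mathcal S_{j-1}\subseteq\mathcal T_j\cup Z_{j+1}$, we have
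$$u\text{ is not an orphan in phase }j\ \Longrightarrow\ K_j(u)\cap(\mathcal T_j\cup Z_{j+1})\ne\emptyset.\tag{5}$$

We will also use a standard observation about balls. A hyperarc $e$ can enter $\{u:d_j(u,v)\le s\}$ only if
$$d_j(\mathrm{tail}(e),v)-c_e\ \le\ s\ <\ d_j(\mathrm{tail}(e),v).\tag{6}$$
For $0\le s<d_j(r,v)$, this ball is nonempty and does not contain $r$. Integrating (4) over $s$ and using (6) gives $d_j(r,v)\le\omega$. Hence every token of phase $J$ receives a shortcut from $r$, and $\mathcal S_J=\emptyset$.

Define
$$\Phi=\sum_{j=0}^J\rho_j|\mathcal T_j|.$$

**Lemma 1.** *There is a set $F$ of hyperarcs with $c(F)\le c(W)+5\Phi$ in which $r$ reaches every vertex that is not an orphan in phase $J$.*

*Proof.* Let $Y$ be the set of these vertices. By (5), and since $Z_{J+1}=\{r\}$, the root reaches $Y$ in $D_{J+1}$. Put $F_{J+1}=\emptyset$.

Suppose that $r$ reaches $Y$ in $D_{j+1}\cup F_{j+1}$, and choose an arborescence rooted at $r$ that witnesses this. It contains at most one shortcut of phase $j$ into each token of $\mathcal T_j$. Replace each such shortcut by a path of $d_j$-length at most $5\rho_j$. Add the hyperarcs that provide the non-free arcs of these paths to $F_{j+1}$, and call the result $F_j$. Then $r$ reaches $Y$ in $D_j\cup F_j$, and
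$$c(F_j)\le c(F_{j+1})+5\rho_j|\mathcal T_j|.$$
Finally, take $F=W\cup F_0$. ∎

## 9 Orphans Are Rare

**Lemma 2.** *Each vertex $v$ is an orphan in at least one phase with probability at most $(J+1)\exp(-\alpha/2)=\varepsilon/(J+1)$.*

*Proof.* If $v$ is an orphan in phase $0$, then $v\ne r$ and no hyperarc of $W$ enters $\{v\}$. By (4), this has probability at most $\exp(-\alpha)$.

Fix $j<J$. Let $E_j$ be the event that $v$ is an orphan in phase $j+1$ but not in phase $j$. It suffices to prove that $\mathbb P(E_j)\le\exp(-\alpha/2)$. Suppose that $E_j$ occurs, and write $K=K_{j+1}(v)$. Then $K$ is disjoint from $Z_{j+1}\cup\mathcal S_j$, and no arc of $D_{j+1}$ enters $K$ from outside.

*Step 1: $K$ is $j$-heavy.* By (5), $K$ contains a token of $\mathcal T_j$. Among these tokens, choose $\theta$ such that $K_{j+1}(\theta)$ is minimal under inclusion. Among tokens with this same set, take the one of smallest index. By minimality, every token $\theta'\in K_{j+1}(\theta)$ has $K_{j+1}(\theta')=K_{j+1}(\theta)$, so condition (b) holds. Also, $K_{j+1}(\theta)\subseteq K$ is disjoint from $Z_{j+1}$. Since $\theta\notin\mathcal S_j$, the set $K_{j+1}(\theta)$ must be $j$-heavy, and so is $K$.

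*Step 2: no sampled hyperarc of class greater than $j$ touches $K$.* The tail of such a hyperarc lies in $Z_{j+1}$, so it is outside $K$. Its arcs belong to $D_0$, so its heads are outside $K$ as well.

*Step 3: $K$ is unchanged if these hyperarcs are removed from the sample.* Run Algorithm 2 a second time with the same coins, after deleting from $W$ all hyperarcs of class greater than $j$. Mark the objects of this run with primes. By Step 2, $Z_i\cap K=Z_i'\cap K$ for every $i$. We prove by induction on $i=0,\dots,j+1$ that
$$D_i\text{ and }D_i'\text{ have the same arcs with heads in }K,\qquad\mathcal S_{i-1}\cap K=\mathcal S_{i-1}'\cap K.$$

The case $i=0$ follows from Step 2. Assume the statement for some $i\le j$. No arc of $D_i$ enters $K$ from outside, so $K_i(u)=K_i'(u)\subseteq K$ for all $u\in K$. Hence the two runs have the same orphans and the same tokens in $K$ in phase $i$.

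Let $\theta\in K$ be such a token, and let $U=\{u:d_i(u,\theta)\le5\rho_i\}$. Then $U\subseteq K_{i+1}(\theta)\subseteq K$. Arcs with heads in $K$ have the same lengths in the two runs. Take a path to $\theta$ of length at most $5\rho_i$ in either run, and follow it backwards. Inductively, each of its vertices lies in $U$, and each of its arcs has the same length in both runs. So $\theta$ receives the same shortcuts in both runs.

It follows that $D_{i+1}$ and $D_{i+1}'$ have the same arcs with heads in $K$. Conditions (a) and (b) for a token in $K$ involve only these arcs, the tokens in $K$, the set $Z_{i+1}\cap K$, and the fixed notion of heaviness. Thus the survivors in $K$ agree too. This completes the induction, and shows that $K=K'_{j+1}(v)$.

*Step 4: independence.* The set $K'_{j+1}(v)$ is a function of the coins and of the sample in classes at most $j$. It is therefore independent of the sample in classes greater than $j$. By Steps 1–3, $E_j$ implies that this set is $j$-heavy and that no hyperarc of class greater than $j$ with a head in it was sampled. Conditioning on the set gives $\mathbb P(E_j)\le\exp(-\alpha/2)$. ∎

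## 10 The Cost of the Tokens

**Lemma 3.** $\mathbb E\Phi\le(14\alpha+34)\,\omega$.

*Proof.* Call a pair $(j,\theta)$ *lonely* if $\theta\in\mathcal S_j$ and $\theta$ is the only token of $\mathcal T_j$ in $K_{j+1}(\theta)$. Every lonely pair has $j<J$. Define
$$\Lambda=\sum_{(j,\theta)\text{ lonely}}\rho_j,\qquad\Psi=\sum_{j=0}^J\rho_j\,|\mathcal T_j\setminus\mathcal S_{j-1}|.$$

*Step 1: reduction to new tokens and lonely pairs.* By (b), distinct survivors of phase $j$ lie in distinct components of $D_{j+1}$. A survivor that is not lonely shares its component with another token. So there are at most $|\mathcal T_j|/2$ such survivors in phase $j$. Since $\rho_{j+1}=\frac43\rho_j$, we get $\Phi\le\Psi+\frac43(\Lambda+\frac12\Phi)$, that is,
$$\Phi\le3\Psi+4\Lambda.\tag{7}$$

*Step 2: new tokens.* A hyperarc $e$ of class $j$ satisfies $\rho_j\le\rho_0+\frac43c_e$. Hence the tails of sampled hyperarcs contribute at most $\alpha(X\rho_0+\frac43\omega)=\frac73\alpha\omega$ to $\mathbb E\Psi$.

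Whether $u$ is an orphan in phase $j$ is independent of the phase-$j$ coins. By Lemma 2, the orphans contribute at most
$$\sum_{j=0}^J\sum_{u\in V}\rho_j\cdot\frac{3\,\mathrm{vol}(u)}{\rho_j}\cdot\frac{\varepsilon}{J+1}\le3\omega.$$
Therefore
$$\mathbb E\Psi\le\Big(\frac73\alpha+3\Big)\omega.\tag{8}$$

*Step 3: lonely pairs near many orphans.* For a vertex $\theta$, let $O(j,\theta)$ be the set of orphans $u$ of phase $j$ with $0<d_j(u,\theta)\le5\rho_j$. Call a lonely pair *exceptional* if $\mathrm{vol}(O(j,\theta))\ge\rho_j$. Let $\Lambda_{\rm ex}$ be the contribution of the exceptional pairs to $\Lambda$.

Condition on $W$ and on the coins of the phases before $j$. This determines $O(j,\theta)$, which does not contain $\theta$. The event $\theta\in\mathcal T_j$ now depends only on the coin of $\theta$. For $(j,\theta)$ to be lonely, all phase-$j$ coins in $O(j,\theta)$ must fail. If $\mathrm{vol}(O(j,\theta))\ge\rho_j$, this has probability at most $\exp(-3)$, independently of the coin of $\theta$. Summing over $j$ and $\theta$ gives
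$$\mathbb E\Lambda_{\rm ex}\le\exp(-3)\,\mathbb E\Phi.\tag{9}$$

*Step 4: claims.* Steps 4 and 5 hold for every outcome of the randomness. Say that a lonely pair $(j,\theta)$ *claims* a hyperarc $e$ with tail $u$ if

- $e$ has class at most $j$,
- $0<d_j(u,\theta)\le5\rho_j$, and
- $u$ is not an orphan in phase $j$.

In that case $K_j(u)\subseteq K_{j+1}(\theta)$, and the only element of $\mathcal T_j\cup Z_{j+1}$ in $K_{j+1}(\theta)$ is $\theta$. By (5), $\theta\in K_j(u)$. Together with the shortcut $u\to\theta$, this shows that
$$u\text{ and }\theta\text{ lie in the same component of }D_{j+1}.\tag{10}$$
In particular, a hyperarc is claimed at most once in each phase.

A claim is *repeated* if the hyperarc was also claimed in an earlier phase. Let $\mathrm{first}(j,\theta)$ be the sum of $c_ex_e$ over the claims of $(j,\theta)$ that are not repeated. Summing over all lonely pairs,
$$\sum\mathrm{first}(j,\theta)\le\omega.\tag{11}$$

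Group the repeated claims of $(j,\theta)$ according to the component $Q$ of $D_j$ that contains the tail. If such a hyperarc $e$ was claimed earlier by $(i,\theta')$, then $c_e\le\rho_i$, and $\theta'\in Q$ by (10). For each $Q$ that occurs, choose a lonely pair $(i_Q,\theta_Q)$ with $\theta_Q\in Q$ and with $i_Q<j$ as large as possible. Then all hyperarcs in the group of $Q$ cost at most $\rho_{i_Q}$.

All vertices of $Q$ are at the same $d_j$-distance from $\theta$. By (6), the hyperarcs in the group of $Q$ can enter the ball
$$U_s=\{u:d_j(u,\theta)\le s\}$$
only when $s$ lies in a single interval of length $\rho_{i_Q}$. Put $\mathrm{rep}(j,\theta)=\sum_Q\rho_{i_Q}$.

Each lonely pair is chosen as $(i_Q,\theta_Q)$ at most once. Indeed, suppose that it is chosen by $(j,\theta)$. By (10), $\theta_Q$ and $\theta$ lie in the same component from $D_{j+1}$ onwards. No other lonely pair of phase $j$ can choose it, since distinct survivors lie in distinct components of $D_{j+1}$. No later pair can choose it either, since its component then contains the more recent pair $(j,\theta)$. Summing over all lonely pairs,
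$$\sum\mathrm{rep}(j,\theta)\le\Lambda.\tag{12}$$

*Step 5: charging.* Let $(j,\theta)$ be lonely and not exceptional, and let $0\le s\le4\rho_j$. The ball $U_s$ is contained in $K_{j+1}(\theta)$, so it does not contain $r$ and is not $j$-heavy. By (4), the hyperarcs of class at most $j$ that enter $U_s$ have total mass at least $\frac12$.

Each of these hyperarcs costs at most $\rho_j$, so by (6) its tail $u$ satisfies $0<d_j(u,\theta)\le5\rho_j$. Hence it is either claimed by $(j,\theta)$ or has its tail in $O(j,\theta)$.

Integrate over those $s\in[0,4\rho_j]$ that lie outside the intervals of Step 4. No repeatedly claimed hyperarc enters $U_s$ for such $s$. By (6), every other hyperarc $e$ contributes at most $c_ex_e$ to the integral. Therefore
$$\tfrac12\big(4\rho_j-\mathrm{rep}(j,\theta)\big)\le\mathrm{first}(j,\theta)+\mathrm{vol}(O(j,\theta))\le\mathrm{first}(j,\theta)+\rho_j.$$
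Equivalently, $2\rho_j\le2\,\mathrm{first}(j,\theta)+\mathrm{rep}(j,\theta)$. Summing and using (11) and (12) gives $2(\Lambda-\Lambda_{\rm ex})\le2\omega+\Lambda$, so
$$\Lambda\le2\omega+2\Lambda_{\rm ex}.\tag{13}$$

Combining (7), (8), (9) and (13), we obtain
$$\mathbb E\Phi\le(7\alpha+17)\,\omega+8\exp(-3)\,\mathbb E\Phi.$$
Since $\Phi$ is bounded and $8\exp(-3)<\frac12$, the lemma follows. ∎

**Proof of Theorem 3.** Put $A=100\alpha$, which is $O(\ln(\ln(2X)/\varepsilon))$. By Lemmas 1–3, for every strictly positive cost vector $c$ there is a random set $F$ that reaches each vertex with probability at least $1-\varepsilon$ and satisfies
$$\mathbb E\,c(F)\le\alpha\omega+5(14\alpha+34)\,\omega\le A\sum_ec_ex_e.\tag{14}$$

Consider all distributions of $F$ that reach each vertex with probability at least $1-\varepsilon$. Their marginal vectors $p=(\mathbb P(e\in F))_e$ form a nonempty compact convex set $\mathcal P$. Suppose that $\mathcal P$ is disjoint from the closed convex set $\{y:y\le Ax\}$. Strict separation gives $c\ge0$ with $\min_{p\in\mathcal P}c\cdot p>A\,c\cdot x$. This inequality persists after a small perturbation that makes $c$ strictly positive, which contradicts (14). ∎

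## 11 From Rounding to Protocols

**Lemma 4.** *For the hypergraph of Section 3.1, there are vectors $x^m\ge0$, one for each player $m$, such that $x^m$ satisfies (4) with root $m$, has total mass at most $N^2$, and $\sum_mx_e^m\le2\mu_e/h$ for every $e$.*

*Proof.* To apply max-flow min-cut, represent each hyperarc by an auxiliary vertex. It has one capacitated arc from the tail and uncapacitated arcs to the heads.

Fix a sink $n$. Give every other player one unit of supply, and give each hyperarc $e$ the capacity $\mu_e/h$. By (2), a cut whose sink side contains exactly the set $S\ni n$ of players has capacity at least
$$(|S|-1)+(N-|S|)=N-1.$$
So all the supply can be routed to $n$. Decomposing this flow gives unit flows $f^{m,n}$ from $m$ to $n$ with $\sum_{m\ne n}f_e^{m,n}\le\mu_e/h$. Define
$$y_e^m=\frac1N\sum_{n\ne m}f_e^{m,n}+\frac{\mu_e}{hN}.$$
Then $\sum_my_e^m\le2\mu_e/h$. For every nonempty $S$ that does not contain $m$,
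$$y^m(\delta(S))\ge\frac{|S|}N+\frac{N-|S|}N=1.$$

Consequently, for each $n\ne m$, the capacities $y^m$ support a unit flow from $m$ to $n$ along simple paths. Such a flow has total mass at most $N-1$ on the hyperarcs. Let $x^m$ be the coordinatewise maximum of these $N-1$ flows. It satisfies (4), is at most $y^m$, and has total mass at most $N^2$. ∎

**Lemma 5.** *Given an $(\varepsilon,B)$-design and $0<\lambda<\min\{1,b/B\}$, the weakest link of Algorithm 1 is at least $\lambda(1-\varepsilon)-o(1)$ as $P\to\infty$. If the graph is constant, then each player receives at least this fraction of the rewards earned by each other player in every single frame.*

*Proof.* For each source, position and hyperarc $e$, at most one reward is due on $e$ in a given frame. So the total number of rewards due on $e$ in a frame is at most
$$\lambda P\sum_m\mathbb P(e\in F^m)\le\lambda PB\mu_e.$$

Call a frame *good* if, for every hyperarc $e=(v,H)$, it contains at least $(\lambda B/b)P\mu_e$ turns with $\Gamma_{G(t)}(v)=H$. Since $\lambda B/b<1$, the ergodic theorem for finite Markov chains shows that a frame is good with probability $1-o(1)$, uniformly in its initial state. On a constant graph, every frame is good. In a good frame, each due reward that the tail holds at the start of the frame is sent.

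Consider a reward of $m$ with label $F$, earned in frame $k$. Suppose that frames $k+1,\dots,k+N$ are good. By induction on $i$, every player at distance $i$ from $m$ in $F$ holds this reward by the end of frame $k+i$. All of this happens within $M=(N+1)P$ turns.

Finally, there are finitely many labels. Hence the fraction of the positions of $m$ whose label reaches $n$ is at least $\lambda(1-\varepsilon)-o(1)$. ∎

**Proof of Theorem 1.** For the upper bound, fix a nonempty $S\subsetneq V$ and a player $n\in S$. A reward earned outside $S$ can reach $n$ only if, at some turn $t$, a player in $\partial_{G(t)}S$ broadcasts it. Counting these broadcasts during the first $T+M$ turns and letting $T\to\infty$ gives
$$\sum_{m\notin S}\pi_m^n\le b\,\mathbb E|\partial_GS|.$$
Hence $\pi^*\le bh$. The bound $\pi^*\le1$ is immediate.

For the lower bound, apply Theorem 3 to each vector $x^m$ of Lemma 4, with $X=N^2$. This gives an $(\varepsilon,B)$-design with $B=2A(N^2,\varepsilon)/h$. Apply Lemma 5, letting $P\to\infty$ and then $\lambda\uparrow\min\{1,b/B\}$. ∎

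**Proof of Theorem 2.** The upper bound was proved in Section 5. For the lower bound, fix a constant $\kappa$-connected graph. Each player has one hyperarc, of capacity $1$. Let $x^m$ equal $1$ on the hyperarc of $m$ and $1/\kappa$ on all the others.

Let $S$ be nonempty with $m\notin S$. Either $m\in\partial_GS$, or $\partial_GS$ separates $m$ from $S$ and has size at least $\kappa$. In both cases (4) holds. Moreover, both $\sum_ex_e^m$ and $\sum_mx_e^m$ are at most $2N/\kappa$. Theorem 3 therefore gives a $(\frac12,B)$-design with
$$B=\frac{2N}{\kappa}\,A\Big(\frac{2N}\kappa,\frac12\Big)=O\Big(\frac N\kappa\ln\ln\frac{16N}\kappa\Big).$$
Alternatively, taking every $F^m$ to be the set of all hyperarcs gives a $(0,N)$-design. The better of the two designs has $B=O(N\ell/\kappa)$, and Lemma 5 gives $\pi^*=\Omega(\kappa/(N\ell))$. ∎

**Proof of Corollary 1.** Use the same design, with $P$ large. By Lemma 5, there is an integer $s=\Omega(P\kappa/(N\ell))$ such that each player receives at least $s$ of the $P$ packets that each source creates in each frame. The positions of these packets are known to the receiver.

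Let each source encode $s$ data symbols per frame into $P$ packets, using a Reed–Solomon code over a field with at least $P$ elements. Any $s$ packets determine the data. The total rate is $Ns/P=\Omega(\kappa/\ell)$. ∎
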